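# Near-tight bounds on the size of linear formulations for two-stage stochastic integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a two-stage stochastic program with pure integer recourse, integral recourse matrices, a fixed technology matrix, $S$ scenarios, and $m$ tender variables ranging in $[0,1]$. Ahmed, Tawarmalani and Sahinidis divide its tender space into at most $(S+1)^m$ cells on which the recourse cost is constant. We determine how much an exact linear reformulation can save over listing these cells. With a general first-stage polytope, $((S+1)/(64\ln(S+1)))^m$ inequalities may be needed, even under simple integer recourse. When the first stage is the unit cube, the technology matrix is the identity, and the second-stage integer hulls have formulations of size at most $2^m$, the worst-case size is $\min\{S,\sqrt{mS}\}^m$, up to a power of $\log S$ in the base. This holds for all $m\ge2$ and all large $S$. These bounds are unconditional. Under the strong exponential time hypothesis, we also show that, for fixed $S$, no algorithm for the general problem improves the base $S+1$.

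**Keywords:** stochastic integer programming, tender variables, extended formulations, lower bounds.

## 1 Introduction

A two-stage stochastic integer program asks for a decision $x$, taken in advance, and an integer correction $y^s$ for each scenario $s$. With scenario probabilities $p^s$, the problem reads

$$\text{(2SSIP)}:\quad\begin{aligned}\min\ & cx+\sum_{s=1}^S p^sf^sy^s\\ \text{s.t. }& x\in X,\quad D^sy^s\ge h^s+Tx,\quad y^s\in Y\cap\mathbb Z^{n_2}\quad(s=1,\dots,S).\end{aligned}$$

The matrix $T$ has $m$ rows, and the components of $\chi=Tx$ are the *tender variables*. We write $P$ for the convex hull of the feasible points $(x,y^1,\dots,y^S)$. Its *extension complexity* $\mathrm{xc}(P)$ is the least number of inequalities in a linear system, with any auxiliary variables and equations, that projects onto $P$. Such a system solves (2SSIP) for every choice of costs and probabilities.

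Schultz *et al.* [22] solved (2SSIP) by enumerating candidate points. Ahmed *et al.* [1] showed that the tender space splits into rectangular cells of constant recourse cost, and obtained a finite algorithm by branching along their boundaries. At most $(S+1)^m$ cells meet a unit cube. This count bounds the number of leaves in their tree. Through the construction of Balas [3], it also yields a linear formulation of $P$.

Enumeration can be very wasteful. With simple integer recourse, $T=I$, and only bounds in the first stage, the feasible set is a product of mixing sets, and these have compact formulations [11, 18]. Dey *et al.* [5] bound the size of decomposition trees on random binary packing problems. In fixed dimension, the partition of Overmars and Yap [19], in the form used by Dobkin *et al.* [6], handles $S$ orthants with $O(S^{m/2})$ regions. Conditional lower bounds for related geometric problems appear in [2, 4].

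Our lower bounds rest on polytopes that describe pairwise interactions among $M$ variables with $n$ values each. For binary variables with all interactions, exponential lower bounds are due to Fiorini *et al.* [7] and Kaibel and Weltge [15]. Bounds of the form $n^{\Omega(M)}$ follow from [9], and Göös *et al.* [10] obtained $2^{\Omega(M/\log M)}$ with sparse interactions. The lifting theorems of [16, 17] lose a constant factor in the exponent or a power of $M$ in the base. The second loss is harmless for fixed $M$, but either one is too large when $m$ and $S$ are polynomially related.

In this paper, we determine the base of the exponential up to powers of $\log S$. Under the assumptions of Section 2, which include $TX\subseteq[0,1]^m$, we prove the following.

1. For general $X$, cell enumeration is optimal up to a polynomial factor and a factor $O(\log S)$ in the base (Theorems 3.1 and 5.1).
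2. Let $X=[0,1]^m$ and $T=I$, and let the second-stage hulls have extension complexity at most $2^m$. For $m\ge2$ and large $S$, the worst-case base is $\min\{S,\sqrt{mS}\}$ up to a power of $\log S$ (Corollary 6.2). Thus reformulation begins to pay in the worst case when the scenarios outnumber the tender variables.
3. For fixed $S$, corresponding lower bounds hold for the running time of any algorithm, under the strong exponential time hypothesis (Theorem 7.1).

We know of no earlier bounds on $\mathrm{xc}(P)$ that match in both parameters. The second result is asymptotic, and its logarithmic factors have not been optimized.

The lower bound in the second result has three ingredients. The first is an inequality for combinatorial rectangles whose loss per variable does not depend on $M$. The second is a nonnegative function with sparse interactions that is positive at the origin, yet has a zero supported in every large set of variables. The third is an encoding that stores information in the order of the tender variables, where a single scenario can read it.

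Section 2 fixes the setting and Section 3 gives the upper bounds. Section 4 develops the first two ingredients and Section 5 the third. They are combined in Section 6. Section 7 treats running time.

## 2 Assumptions

We consider instances with the following properties.

(A1) Each $D^s$ is integral, and $T$ is the same in all scenarios.

(A2) $X$ and $Y$ are nonempty polytopes, and every scenario is feasible for every $x\in X$.

(A3) $TX\subseteq[0,1]^m$.

Assumption (A1) is taken from [1], and (A2) makes $P$ a polytope. Assumption (A3) isolates the dependence on $m$ and $S$. We do not study the dependence on the range of the tender variables.

Let $\varphi$ be the largest extension complexity of a nonempty set $\mathrm{conv}\{y\in Y\cap\mathbb Z^{n_2}\mid D^sy\ge b\}$, over all $s$ and $b$. An instance with $X=[0,1]^m$ and $T=I$ is called a *cube instance*. We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$.

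Extension complexity does not increase on passing to a face or a linear image. We also use four published results.

(R1) [7, 23] Let $V$ be finite with $|V|\ge2$. Then $\mathrm{xc}(\mathrm{conv}\,V)$ is the least number of nonnegative functions on $V$ whose conic hull contains every affine function that is nonnegative on $V$.

(R2) [3] The convex hull of $K$ polytopes, each of extension complexity at most $e$, has extension complexity at most $K(e+1)$.

(R3) [8] Suppose that, in a nonempty graph, every set $U$ of at most $2K-2$ vertices has at least $(\Delta+1)|U|$ neighbors. Then the graph contains every tree with $K$ vertices and maximum degree at most $\Delta$.

(R4) [12] A graph with $dt$ vertices and maximum degree less than $d$ can be partitioned into $d$ independent sets of size $t$.

## 3 Upper Bounds

We first restate the cell structure of [1]. Let $\tau_j^s=\lceil h_j^s\rceil-h_j^s\in[0,1)$. For $\chi\in[0,1]^m$ and integer $y$, the system $D^sy\ge h^s+\chi$ is equivalent to $D^sy\ge\lceil h^s\rceil+z$, where $z_j=\mathbf 1[\chi_j>\tau_j^s]$. Let $Y_z^s$ be its set of solutions in $Y\cap\mathbb Z^{n_2}$.

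On each axis $j$, sort the numbers $\tau_j^s$, breaking ties arbitrarily, and let $\pi_j(s)\in[S]$ be the rank of scenario $s$. The sorted numbers cut $[0,1]$ into closed, possibly degenerate, intervals numbered $0,\dots,S$. For $k\in\{0,\dots,S\}^m$, let the *cell* $C(k)$ be the product of the corresponding intervals, and put $z_j^s(k)=\mathbf 1[k_j\ge\pi_j(s)]$. The feasible set is

$$\bigcup_k\Big(\{x\in X\mid Tx\in C(k)\}\times\prod_sY^s_{z^s(k)}\Big).\tag{1}$$

Indeed, a feasible point lies in the term where $k_j$ counts the scenarios with $\tau_j^s<\chi_j$. Conversely, each term is feasible, because $z_j^s(k)=0$ implies $\chi_j\le\tau^s_j$ on $C(k)$.

**Theorem 3.1.** $\mathrm{xc}(P)\le(S+1)^m(\mathrm{xc}(X)+2m+S\varphi+1)$.

**Proof:** Apply (R2) to the convex hulls of the nonempty terms of (1). □

For cube instances with many scenarios, we can do better. The partition in the next proof is that of [6, 19]. Treating its boxes separately would cost an extra factor of about $\sqrt S$, so we share inequalities among them.

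**Theorem 3.2.** *For a cube instance with $S\ge m\ge2$,*

$$\mathrm{xc}(P)\le\big(5m\log(2S)+\varphi\big)\big(2\sqrt{mS}\big)^m.$$

**Proof:** Put $U=(2\sqrt{mS})^m$. Let $\lambda(k)$ have entries $\lambda_z^s=\mathbf 1[z^s(k)=z]$, and let $Q$ be the convex hull of these vectors. The lower and upper corners of $C(k)$ are affine functions $l,u$ of $\lambda(k)$. Taking convex combinations of the products in (1), we find that $P$ is the projection of

$$\lambda\in Q,\qquad l(\lambda)\le x\le u(\lambda),\qquad y^s\in\sum_z\lambda_z^s\,\mathrm{conv}\,Y_z^s\quad(s\in[S]).$$

Homogenizing the formulations of the sets $\mathrm{conv}\,Y^s_z$ gives $\mathrm{xc}(P)\le\mathrm{xc}(Q)+2m+S2^m\varphi$. Since $S2^m\le U$, it suffices to prove $\mathrm{xc}(Q)\le4mU\log(2S)$. By (R1), we need that many nonnegative functions which generate every nonnegative function of the form

$$\Psi(k)=\sum_s\Psi^s(z^s(k)).$$

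Say that $s$ *splits* an interval $J\subseteq\{0,\dots,S\}$ on axis $j$ if $z_j^s$ is not constant on $J$. Exactly $|J|-1$ scenarios do so. Let $g=\lceil\sqrt{S/m}\,\rceil$, and partition the grid one axis at a time. Given intervals on the axes before $j$, cut axis $j$ after every $g$ positions. Also cut it at the rank of each scenario that splits one of the earlier intervals. This produces at most

$$\lfloor S/g\rfloor+1+(m-1)(g-1)\le2\sqrt{mS}$$

intervals. We obtain at most $U$ boxes $\Lambda=\prod_j\Lambda_j$, with $|\Lambda_j|\le g$. A scenario splits at most one side of a box. Hence, on each box, $\Psi$ is a sum of univariate functions.

Let $\Psi_{j,J}(k)$ be the minimum of $\Psi$ as $k_j$ varies in $J$ with the other coordinates fixed. Call the intervals $\{a2^i,\dots,(a+1)2^i-1\}$ *dyadic*. For $k\in\Lambda$, let $\{k_j\}=J_j^0\subset\dots\subset J_j^{\ell_j}$ be the dyadic intervals in $\Lambda_j$ that contain $k_j$. Separability and telescoping give

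$$\Psi(k)=\min_\Lambda\Psi+\sum_j\big(\Psi_{j,J_j^{\ell_j}}-\Psi_{j,\Lambda_j}\big)(k)+\sum_j\sum_{i=1}^{\ell_j}\big(\Psi_{j,J_j^{i-1}}-\Psi_{j,J_j^i}\big)(k).$$

All terms are nonnegative. We show that each is constant on classes of cells that do not depend on $\Psi$. The indicators of these classes are then the required functions.

The first term depends only on $\Lambda$. By separability, the $j$th term of the first sum depends only on $\Lambda$ and $J_j^{\ell_j}$. A side has at most $2\log(2g)$ maximal dyadic subintervals, so this sum needs at most $2mU\log(2g)$ classes.

In the last sum, fix $j$ and $i$, and consider the cells with $\ell_j\ge i$. Scenarios that do not split $J_j^i$ cancel from the difference. The term therefore depends only on $J_j^{i-1}$ and on the position of each other coordinate among the ranks of $2^i-1$ scenarios. The number of classes is at most

$$2(S+1)2^{-i}\cdot2^{i(m-1)}\le2(S+1)g^{m-2}\le2U.$$

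There are at most $m\log g$ pairs $(j,i)$. Since $g\le S$, the total number of classes is at most $U(1+2m+4m\log g)\le4mU\log(2S)$. □

## 4 Structural Properties of Marginal Polytopes

Let $H$ be a graph on $[M]$ and let $W\subseteq[n]^M$. With each $b\in W$, associate the vector of all indicators $\mathbf 1[b_v=i]$ for vertices $v$, and $\mathbf 1[b_u=i,\ b_v=i']$ for edges $uv$. The convex hull of these vectors is the *marginal polytope* $\mathrm{MP}(H,W)$.

Let $\Sigma$ be an alphabet of $q\ge2$ labels, one of which is $0$. The *support* of $\sigma\in\Sigma^M$ is the set of vertices with nonzero labels. We call $F:\Sigma^M\to\mathbb R_+$ *$\kappa$-sensitive on $H$* if

- $F$ is a sum of functions, each depending on one vertex or on the two ends of one edge,
- $F(0)>0$, and
- every set of more than $\kappa$ vertices contains the support of a zero of $F$.

For example, the function $(1-\sum_v\sigma_v)^2$ on $\{0,1\}^M$, used in [7], is $0$-sensitive on the complete graph.

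### 4.1 A rectangle inequality

Suppose that $n\ge2$ and

$$\gamma:=\frac{8q^2\ln n}{n}\le1.$$

Then $n\ge q$, so there is a map $[n]\to\Sigma$ that takes each value at least $n/(2q)$ times. Fix one, and let $\mathcal A$ be the set of its rearrangements. Let $\mu$ be the uniform distribution on $\{(\alpha,\beta)\in\mathcal A\times[n]\mid\alpha(\beta)=0\}$. Both of its marginals are uniform.

For $a\in\mathcal A^M$ and $b\in[n]^M$, write $a(b)=(a_v(b_v))_v\in\Sigma^M$. A *rectangle* is a set $R=A\times B$ with $A\subseteq\mathcal A^M$ and $B\subseteq[n]^M$. A set $I\subseteq[M]$ is *free* for $R$ if every $\sigma$ with support in $I$ equals $a(b)$ for some $(a,b)\in R$.

The next proof combines the induction of Kaibel and Weltge [15] with the counting of shattered sets in the Sauer–Shelah lemma. Table lookups, and the distinction between large and small fibers, go back to Raz and McKenzie [20].

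**Lemma 4.1.** *Every rectangle $R$ satisfies*

$$\mu^{\otimes M}(R)\le\sum_{I\text{ free for }R}\gamma^{M-|I|}.$$

**Proof:** Call a subset of $\mathcal A$ or of $[n]$ *small* if its density is at most $\delta=2q\ln n/n$. We need two facts.

(a) If neither $U\subseteq\mathcal A$ nor $V\subseteq[n]$ is small, then every label equals $\alpha(\beta)$ for some $(\alpha,\beta)\in U\times V$. Indeed, the fraction of $\alpha\in\mathcal A$ that miss a given label on $V$ is at most $e^{-|V|/(2q)}\le1/n\le\delta$.

(b) Under $\mu$, given either component, the other is uniform on a set of density at least $1/(2q)$. It therefore lies in a given small set with conditional probability at most $2q\delta=\gamma/2$.

We use induction on $M$. For $M=0$, the empty set is free exactly when $R$ is nonempty, and the claim holds.

Let $M\ge1$. For $a'\in\mathcal A^{M-1}$ and $b'\in[n]^{M-1}$, let $A_{a'}$ and $B_{b'}$ be the fibers of $A$ and $B$ in the last coordinate. Define the following rectangles on $M-1$ coordinates:

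$$\begin{aligned}R^+&=\{a'\mid A_{a'}\text{ is not small}\}\times\{b'\mid B_{b'}\text{ is not small}\},\\R_\beta&=\{a'\mid\alpha(\beta)=0\text{ for some }\alpha\in A_{a'}\}\times\{b'\mid\beta\in B_{b'}\},\\R_\alpha&=\{a'\mid\alpha\in A_{a'}\}\times\{b'\mid\alpha(\beta)=0\text{ for some }\beta\in B_{b'}\}.\end{aligned}$$

If $A_{a'}$ is small, conditioning on $\beta$ and using (b) gives

$$\mu(A_{a'}\times B_{b'})\le\tfrac\gamma2\Pr_\beta[(a',b')\in R_\beta].$$

The symmetric bound holds if $B_{b'}$ is small. If neither is small, then $(a',b')\in R^+$. Averaging over $(a',b')$ with respect to $\mu'=\mu^{\otimes(M-1)}$ yields

$$\mu^{\otimes M}(R)\le\mu'(R^+)+\tfrac\gamma2\,\mathrm E_\beta\,\mu'(R_\beta)+\tfrac\gamma2\,\mathrm E_\alpha\,\mu'(R_\alpha).\tag{2}$$

If $I$ is free for $R^+$, then $I\cup\{M\}$ is free for $R$, by (a). If $I$ is free for some $R_\beta$ or $R_\alpha$, then $I$ is free for $R$, since the last label can be made $0$. By induction, the first term of (2) is at most the part of the claimed sum with $M\in I$. The other two together are at most the part with $M\notin I$. □

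**Theorem 4.2.** *Suppose that $H$ has a $\kappa$-sensitive function over $q$ labels, that $n\ge2$ and $\gamma\le1$, and that $|W|\ge2$. Then*

$$\mathrm{xc}(\mathrm{MP}(H,W))\ge\frac{|W|}{n^M}\,2^{-M}\gamma^{-(M-\kappa)}.$$

**Proof:** Let $F$ be the sensitive function and $K$ the extension complexity. For each $a$, the function $b\mapsto F(a(b))$ is nonnegative and linear in the coordinates of the marginal polytope. By (R1), there are nonnegative functions $u_i,v_i$ with $F(a(b))=\sum_{i=1}^Ku_i(a)v_i(b)$ for all $a$ and all $b\in W$.

The rectangles $\{u_i>0\}\times\{v_i>0\}$ cover all pairs with $b\in W$ and $a(b)=0$. These pairs have measure $|W|/n^M$. On each rectangle $F(a(b))$ is positive, so each of its free sets has at most $\kappa$ elements. By Lemma 4.1, each rectangle has measure at most $2^M\gamma^{M-\kappa}$. □

### 4.2 A sensitive function on a sparse graph

Every edge of $H$ will cost scenarios, so we need a sparse graph. The function below equals one minus the number of "roots" on labelings that obey certain local rules. The rules force each root to spread the bits of its name so widely that two roots would be detected on some edge.

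**Lemma 4.3.** *Let $L$ be a sufficiently large integer and let $L^9\le N\le2^L$. Some graph $H$ with $N$ vertices and maximum degree less than $L^9$ has an $(N/L)$-sensitive function over at most $L^7$ labels.*

**Proof:** *The graph.* Let $\rho=\lfloor N/(10L^3)\rfloor$, so that $\rho\ge N/(20L^3)\ge2L$. Choose a random graph with edge probability $2L/\rho$. The probability that some two disjoint sets of size $\rho$ have no edge between them is at most $(N^2e^{-2L})^\rho<1/2$. Expected degrees are at most $40L^4$. By Chernoff's bound, some degree exceeds $80L^4$ with probability at most $2^Le^{-40L^4/3}<1/2$.

Fix a graph $G$ for which neither event occurs. Let $H$ join vertices at distance at most two in $G$. Its degrees are at most $6400L^8<L^9$.

*The function.* Give the vertices distinct names in $\{0,1\}^L$. Let $\ell$ be the least integer with $2^\ell\ge\rho$. A vertex may be labeled $0$, or *root*, or by a *parent* and a *type*. The parent is an index into its list of $G$-neighbors, and an index beyond the end of the list is treated as the label $0$. The type is a triple

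$$(i,\theta,e)\in[L]\times\{0,1\}\times\{0,\dots,\ell\}.$$

As $\ell+1\le L$, there are at most $2+160L^6\le L^7$ labels.

The *children* of $v$ are the vertices that name $v$ as their parent. A root with name $(\theta_1,\dots,\theta_L)$ demands one child of type $(i,\theta_i,0)$ for each $i$. A vertex of type $(i,\theta,e)$ with $e<\ell$ demands two children of type $(i,\theta,e+1)$. All other demands are zero.

Let $\Pi_1(\sigma)$ be the sum, over all vertices and types, of the squared difference between the demand and the number of children. Let $\Pi_2(\sigma)$ count the edges of $G$ whose ends have types $(i,0,\cdot)$ and $(i,1,\cdot)$ for the same $i$. Define

$$F(\sigma)=1-\#\{\text{roots of }\sigma\}+N\big(\Pi_1(\sigma)+\Pi_2(\sigma)\big).$$

Expanding the squares shows that $F$ is a sum of vertex and edge functions of $H$. Also, $F(0)=1$.

*Nonnegativity.* If $\Pi_1+\Pi_2\ge1$, then $F\ge1$. Suppose that both vanish. Each vertex has at most one parent, so a root has exactly $2^\ell\ge\rho$ descendants of type $(i,\theta_i,\ell)$. If there were two roots, their names would differ in some bit $i$. The two corresponding sets of descendants would be disjoint, and hence joined by an edge of $G$. This contradicts $\Pi_2=0$. Thus $F\ge0$.

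*Zeros.* Let $\mathcal T$ consist of a vertex joined to the roots of $L$ complete binary trees of depth $\ell$. It has at most $4L\rho$ vertices and maximum degree $L$. Any copy of $\mathcal T$ in $G$ supports a zero of $F$: label its top vertex as a root, and label the rest according to the demands. It remains to find a copy in every set $I$ with $|I|>N/L\ge10L^2\rho$.

For $U\subseteq I$, let $\Gamma(U)$ be its set of $G$-neighbors in $I\setminus U$. Choose a largest $U_0\subseteq I$ with

$$|U_0|\le(8L+1)\rho\qquad\text{and}\qquad|\Gamma(U_0)|\le(L+1)|U_0|.$$

The empty set qualifies. If $|U_0|\ge\rho$, then fewer than $\rho$ vertices of $I$ lie outside $U_0\cup\Gamma(U_0)$. This gives $|I|<(L+2)(8L+1)\rho+\rho\le10L^2\rho$, a contradiction. So $|U_0|<\rho$.

Now let $U\subseteq I\setminus U_0$ be nonempty with $|U|\le8L\rho$. By maximality, $|\Gamma(U_0\cup U)|>(L+1)(|U_0|+|U|)$, and hence $|\Gamma(U)\setminus U_0|>(L+1)|U|$. By (R3), the subgraph of $G$ induced on $I\setminus U_0$ contains $\mathcal T$. □

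Let $H[w]$ be obtained from $H$ by replacing each vertex with a clique of $w$ copies, and each edge with a complete bipartite graph.

**Lemma 4.4.** *If $H$ has a $\kappa$-sensitive function, then $H[w]$ has a $w\kappa$-sensitive function over the same labels.*

**Proof:** Write $F$ as a polynomial of degree at most two in the indicators of nonzero labels, with products only along edges. Replace each indicator by the number of copies that carry the label. Add $K\sum_vN_v(N_v-1)$, where $N_v$ counts the copies of $v$ with nonzero labels.

The result agrees with $F$ when all $N_v\le1$, and is positive otherwise if $K$ is large. A set of more than $w\kappa$ copies meets more than $\kappa$ cliques, so it contains the support of a zero. □

## 5 Problem Transformation

We now obtain marginal polytopes as images of faces of $P$. A *product variable* for $u,v\in[0,1]$ is a variable constrained to lie between $\max\{0,u+v-1\}$ and $\min\{u,v\}$. It equals $uv$ when $u$ and $v$ are binary.

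### 5.1 General first stage

**Theorem 5.1.** *For all $m,S\ge1$, there is an instance with $D^s=I$, $Y=[0,1]^m$, and $O(m^2S^2)$ first-stage variables and constraints, such that*

$$\mathrm{xc}(P)\ge\left(\frac{S+1}{64\ln(S+1)}\right)^m.$$

**Proof:** For each $j\in[m]$, take first-stage variables $x_{j0},\dots,x_{jS}\ge0$ with sum one, and let $\chi_j=\sum_aax_{ja}/S$. Add a product variable for each pair $x_{ja},x_{j'a'}$ with $j\ne j'$. Number the scenarios $0,\dots,S-1$ and put $h_j^s=-s/S$.

Let $\omega$ be the piecewise linear function on $[0,S]$ with $\omega(0)=0$ and slope $S-s$ on $[s,s+1]$. It is strictly increasing and concave, with a kink at every interior integer. Feasibility forces $y_j^s=1$ for $s<S\chi_j$, so

$$\sum_s(S-s)y_j^s\ \ge\ \omega(\lceil S\chi_j\rceil)\ \ge\ \omega(S\chi_j)\ \ge\ \sum_a\omega(a)x_{ja}.\tag{3}$$

If the two ends are equal, then $S\chi_j$ is an integer and $(x_{ja})_a$ is the corresponding unit vector. Conversely, every choice of unit vectors extends to a feasible point with equality for all $j$. Hence these equalities define a face of $P$ that projects onto the marginal polytope of the complete graph, with $n=S+1$ and $W=[n]^m$.

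Apply Theorem 4.2 with $q=2$ and $\kappa=0$. If $\gamma>1$, the claimed bound is below one and holds trivially. □

### 5.2 Cube instances

In a cube instance, all interactions must be carried by the scenarios, and a scenario sees only one bit of each tender variable. We let $t$ tender variables occupy $t$ consecutive slots in some order. A scenario that places all their thresholds at the start of a slot sees which of them lie beyond that point, and it reads the sum of their indices modulo $t$. This is a write-once memory code in the sense of Rivest and Shamir [21]. Positions within the slots are compared on an $r\times r$ grid of thresholds, as in the geometric reductions of [2, 4].

**Proposition 5.2.** *Let $H$ have $N=dt$ vertices and maximum degree less than $d$. Let $r,w$ be positive integers with $r=1$ or $w=1$, and put $n=tr$ and $M=wN$. If $m\ge M$ and $S\ge d^2tr^2$, there is a cube instance such that*

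(i) *only $h^s$ is random, $Y$ has a description of size polynomial in $m$, and $|Y\cap\mathbb Z^{n_2}|=2^m$;*

(ii) *a face of $P$ maps linearly onto $\mathrm{MP}(H[w],W)$ for some $W\subseteq[n]^M$ with $|W|\ge(n/e)^M$.*

**Proof:** *Blocks.* By (R4), we may write the vertices of $H$ as pairs $(i,a)$, with *class* $i\in[d]$ and *slot* $a\in\{0,\dots,t-1\}$, so that no edge lies within a class. Give each class $w$ disjoint *blocks* of $t$ coordinates, and index the coordinates of each block by $0,\dots,t-1$. The vertices of $H[w]$ are then the pairs (block, slot).

*Second stage.* The linking constraints are $z\ge h^s+x$, with $z\in\{0,1\}^m$. For each block $B$, add binary variables $e_{B,\nu,\theta}$ for $0\le\nu\le t$ and $0\le\theta\le t^2$, subject to

$$\sum_{\nu,\theta} e_{B,\nu,\theta}=1,\qquad\sum_{\nu,\theta}\nu\,e_{B,\nu,\theta}=\sum_{j\in B}z_j,\qquad\sum_{\nu,\theta}\theta\,e_{B,\nu,\theta}=\sum_{j\in B}\mathrm{index}(j)\,z_j.$$

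Add product variables for all pairs of the variables $e$. These constraints define $Y$. Each $z$ has exactly one integer extension, which gives (i).

*Scenarios.* A scenario assigns a *level* in $\{0,\dots,n-1\}$ to each class, and sets $h_j^s=-\text{level}/n$ on all coordinates of that class. For each edge $(i,a)(i',a')$ of $H$ and all $\phi,\phi'\in\{0,\dots,r-1\}$, create a scenario with level $ar+\phi$ on class $i$ and level $a'r+\phi'$ on class $i'$. For each vertex $(i,a)$ and each $\phi$, create one with level $ar+\phi$ on class $i$. All unspecified entries of $h^s$ are zero.

This makes at most $Ndr^2\le S$ scenarios, and we repeat one to reach $S$. The choice $z=(1,\dots,1)$ is always feasible, so (A2) holds.

*The face.* Let $j$ be a coordinate of a block, and let $s_0,\dots,s_{n-1}$ be any scenarios with levels $0,\dots,n-1$ on it. Then

$$\sum_{i}z_j^{s_i}\ge\lceil nx_j\rceil\ge nx_j.\tag{4}$$

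Require equality of the two ends for every such choice. At a feasible point, this says that $nx_j$ is an integer, and that $z_j^s=1$ exactly when $nx_j$ exceeds the level of $s$.

Next, for each block $B$ and slot $a$, take a scenario $s$ with level $ar$ on $B$. Require equality in the valid inequality $\sum_\theta e^s_{B,t-a,\theta}\le1$. This says that exactly $t-a$ coordinates of $B$ satisfy $nx_j>ar$.

Thus, at the feasible points of the resulting face, each block has exactly one coordinate in each slot $\{ar+1,\dots,ar+r\}$ of values of $nx_j$. Every such arrangement occurs.

*The map.* Given an arrangement, assign to the vertex $(B,a)$ the symbol

$$(\theta_a,\psi_a)\in\mathbb Z_t\times\{0,\dots,r-1\}.$$

Here $\theta_a$ is the sum, modulo $t$, of the indices of the coordinates of $B$ in slots $a,\dots,t-1$. The coordinate in slot $a$ has $nx_j=ar+\psi_a+1$. Identify the symbols with $[n]$, and let $W$ be the set of symbol vectors obtained.

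The index of the coordinate in slot $a$ is $\theta_a-\theta_{a+1}$ modulo $t$, where $\theta_t=0$. The symbols therefore determine the arrangement, and

$$|W|=(t!\,r^t)^{dw}\ge(n/e)^M.$$

Consider a scenario $s$ with level $ar+\phi$ on $B$. It has $t-a$ ones in that block exactly when $\psi_a\ge\phi$. In that case, the ones are the coordinates in slots $a,\dots,t-1$. Hence

$$\mathbf 1[\theta_a=\theta,\ \psi_a\ge\phi]=\sum_{\theta'\equiv\theta\ (\mathrm{mod}\ t)}e^s_{B,t-a,\theta'}.\tag{5}$$

For the two ends of an edge of $H[w]$ and any $\phi,\phi'$, a single scenario provides both indicators (5). For copies of adjacent vertices, this holds by construction. For copies of the same vertex, we have $w>1$, so $r=1$ and the two required levels coincide.

The product of the two indicators is therefore a sum of product variables. Taking differences in $\phi$ and $\phi'$ expresses every coordinate of $\mathrm{MP}(H[w],W)$ as a linear function on the face. □

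## 6 Proof of the Lower Bound for Cube Instances

Put $\beta(m,S)=\min\{S,\sqrt{mS}\}$.

**Theorem 6.1.** *There is an absolute constant $S_0$ with the following property. For all $S\ge S_0$ and $m\ge1$, some cube instance of polynomial size, with only the right-hand side random and with $\varphi\le2^m$, satisfies*

$$\mathrm{xc}(P)\ge\left(\frac{\beta(m,S)}{(\log S)^{35}}\right)^m.$$

**Proof:** Let $L=\lceil\log S\rceil$ and $\beta=\beta(m,S)$. We choose the parameters of Proposition 5.2 in three ranges.

*Case 1: $m<L^{10}$.* Take $d=m$, $t=w=1$ and $r=\lfloor\sqrt S/m\rfloor$. Let $H$ be complete, with its $0$-sensitive function. Then $M=m$ and $n\ge\sqrt S/(2m)\ge\beta/(2L^{15})$.

*Case 2: $L^{10}\le m\le S/L^9$.* Take $d=L^9$, $t=\lfloor m/d\rfloor$, $w=1$ and $r=\lfloor\sqrt{S/(d^2t)}\rfloor$. Here $r\ge1$, because $d^2t\le dm\le S$. Then $M\ge m-d\ge m-m/L$ and $n\ge\sqrt{tS}/(2d)\ge\beta/(3d^{3/2})$.

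*Case 3: $m>S/L^9$.* Take $d=L^9$, $t=\lfloor S/L^{19}\rfloor$, $r=1$ and $w=\lfloor m/(dt)\rfloor$. Since $dt<m/L$, we have $M\ge m-m/L$. Also $n\ge\beta/(2L^{19})$.

In Cases 2 and 3, we have $L^9\le dt\le S\le2^L$. We take $H$ from Lemma 4.3 and apply Lemma 4.4.

In every case $d^2tr^2\le S$, and $H[w]$ has a $\kappa$-sensitive function over $q$ labels, where

$$m-\frac mL\le M\le m,\qquad\kappa\le\frac mL,\qquad q\le L^7,\qquad\frac{\beta}{2L^{19}}\le n\le S.$$

Consequently,

$$\frac{\beta}{16L^{34}}\le\gamma^{-1}\le2^L.$$

As $\beta\ge\sqrt S$, we have $\gamma\le1$ and $|W|\ge2$ for large $S$. Proposition 5.2 and Theorem 4.2 now give

$$\mathrm{xc}(P)\ge(2e)^{-m}\gamma^{-(m-2m/L)}\ge(8e\gamma)^{-m}\ge\left(\frac{\beta}{128eL^{34}}\right)^m.$$

This implies the claimed bound for large $S$. Finally, each second-stage hull has at most $2^m$ vertices, so $\varphi\le2^m$. □

**Corollary 6.2.** *Let $E(m,S)$ be the largest value of $\mathrm{xc}(P)$ over cube instances with $\varphi\le2^m$. There is an absolute constant $C$ such that, for all $m\ge2$ and $S\ge S_0$,*

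$$\frac{\min\{S,\sqrt{mS}\}}{(\log S)^{35}}\ \le\ E(m,S)^{1/m}\ \le\ C\sqrt{\log S}\,\min\{S,\sqrt{mS}\}.$$

**Proof:** The lower bound is Theorem 6.1. For the upper bound, take $m$th roots in Theorem 3.1 if $S<m$, and in Theorem 3.2 if $S\ge m$. □

In particular, if $S=\lceil m^\alpha\rceil$ for a fixed $\alpha>0$, then as $m\to\infty$,

$$\frac{\log E(m,S)}{\log\,(S+1)^m}\ \longrightarrow\ \min\Big\{1,\ \frac12+\frac1{2\alpha}\Big\}.$$

## 7 Extension to Running Time

A branch-and-bound tree may depend on the objective, so the preceding results do not bound its size. The same constructions, however, give conditional lower bounds for all algorithms.

The strong exponential time hypothesis (SETH) [13] states that, for every $\epsilon>0$, there is a $K$ such that $K$-SAT on $\nu$ variables cannot be decided in time $O(2^{(1-\epsilon)\nu})$. One may also require that each variable occur in at most $\Delta=\Delta(\epsilon)$ clauses. This follows from the sparsification lemma [14], after branching on the most frequent variables.

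Below, running times omit factors polynomial in the input length. We say that an instance has *rounding recourse* if, for each $x\in X$, an optimal second-stage solution consists of $\lceil h^s+Tx\rceil$ and auxiliary variables computed from it in polynomial time. Such instances are solved in time $(S+1)^m$ by examining the cells.

**Theorem 7.1.** *Assume SETH and let $0<\epsilon<1$. Instances with rounding recourse and $S$ equally likely scenarios, with random costs and right-hand sides, cannot be solved*

(i) *in time $(S+1)^{(1-\epsilon)m}$, for any fixed $S\ge1$;*

(ii) *in time $S^{(1-\epsilon)m}$, for any fixed $S\ge S_1(\epsilon)$, even if they are cube instances.*

**Proof:** Part (i): Choose $b\ge2$ so that $g=\lfloor b\log(S+1)\rfloor\ge(1-\epsilon/2)\,b\log(S+1)$. Split the variables of a $K$-CNF formula into groups of size at most $g$. Represent each group by $b$ tender variables of the instance in Theorem 5.1, through a surjection from $\{0,\dots,S\}^b$ onto its assignments.

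A clause depends on a set $J$ of between $2$ and $Kb$ tender variables. For each choice $(a_j)_{j\in J}$ that falsifies it, add the inequality $\sum_{j\in J}x_{ja_j}\le|J|-1$ to $X$. The uniform vectors remain feasible, so $X\neq\emptyset$.

Minimize the sum over $j$ of the difference between the two ends of (3). The second-stage costs are positive, so the instance has rounding recourse. The optimum is zero exactly when the formula is satisfiable. Since $m=b\lceil\nu/g\rceil$, the supposed algorithm decides $K$-SAT in time $2^{(1-\epsilon/2)\nu}$ for every $K$. This contradicts SETH.

Part (ii): Take $K$ and $\Delta$ for $\epsilon/3$. Let $g$ be the largest integer with $(gK\Delta+1)2^g\le S$, and put $t=2^g$ and $d=gK\Delta$. Split the variables into groups of size $g$, padding so that the number $m$ of groups is a multiple of $dt$.

A group shares clauses with fewer than $d$ other groups. By (R4), the groups can be arranged in blocks of $t$ slots so that no clause meets two groups of one block. A clause shares a block with fewer than $dt$ other clauses. Greedy coloring therefore divides the clauses into $dt$ families, within each of which no two clauses share a block.

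Give each block $t$ coordinates, and put $h_j^s=-\text{level}/t$, where levels are now assigned to blocks. Create one scenario for each family. Its level on a block is the slot in which a clause of the family meets that block, if there is one. Add $t$ scenarios that use the levels $0,\dots,t-1$, respectively, on all blocks. All remaining levels, including those of any further scenarios needed to reach $S$, are zero.

Fix weights $\ell_j\in\mathbb Z_t$. The second stage has binary variables $z\ge h^s+x$. For each block $B$, it also has the $g$ bits of $\sum_{j\in B}\ell_jz_j\bmod t$. For each clause, it has an indicator that the clause fails when each of its groups takes the bits of its block. Polynomially many linear constraints and integer variables determine all of these from $z$.

Let $\bar z_{ja}$ be the mean of $z_j^s$ over the scenarios with level $a$ on coordinate $j$. Minimize

$$C\sum_j\Big(\sum_{a=0}^{t-1}\bar z_{ja}-tx_j\Big)+\sum_s\#\{\text{clauses of family }s\text{ that fail in scenario }s\},$$

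where $C$ exceeds $S$ times the number of clauses. Raising any $z_j^s$ then costs more than it can save, so the instance has rounding recourse.

By (4) with $n=t$, the objective is nonnegative. If it is zero, then $z_j^s=1$ exactly when $tx_j$ exceeds the level of $s$. Give the group in slot $a$ of block $B$ the value $\sum_{j\in B:\,tx_j>a}\ell_j\bmod t$. This assignment satisfies every clause.

Conversely, suppose that a satisfying assignment has values $\theta_0,\dots,\theta_{t-1}$ on a block, and put $\theta_t=0$. Suppose that the weights of each block form the multiset of its differences $\theta_a-\theta_{a+1}$. Placing a coordinate of weight $\theta_a-\theta_{a+1}$ at $x_j=(a+1)/t$, for each $a$, then gives objective value zero.

There are at most $4^t$ multisets per block, so at most $4^m$ instances decide satisfiability. We have $m=\nu/g+O(1)$, and $\log S=(1+o(1))g$ as $S\to\infty$. For large fixed $S$, the total time $4^mS^{(1-\epsilon)m}$ is thus $O(2^{(1-\epsilon/2)\nu})$. This contradicts the choice of $K$ and $\Delta$. □
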